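\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Convex hulls of finitely many distributions under the Wasserstein metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Wasserstein geometry, finitely many distributions on the line span a flat polytope. We show that in every dimension $d\ge2$ the typical behavior is the opposite. First, we determine the geodesic convex hull of almost every finite family of empirical distributions of a common size. Second, we prove a dichotomy for densities, one of which lives on a connected open set. Either they span a flat polytope, or the hulls of all their generic discretizations, including independent samples, converge to the hull obtained by allowing arbitrary couplings. This limit is infinite-dimensional even for three Gaussian distributions. Third, we show that the two hulls coincide for a Baire-generic triple. Consequently, three generic location-scale models generate the whole Wasserstein space by displacement interpolation.

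\textbf{Keywords:} Wasserstein geometry, displacement interpolation, convex hull, flatness, empirical distribution
\end{abstract}

\section{Introduction}

A basic question about a statistical model is whether it contains the geodesics between its members. For the $L^2$-Wasserstein distance, the geodesics are McCann's displacement interpolations \cite{McCann}. A model that contains them is called displacement convex, or extrinsically flat. Univariate location-scale models and elliptical models have this property \cite{Gelbrich,Takatsu}, and they are the standard examples in Wasserstein information geometry \cite{AM,LZ}.

Fukushi, Nakanishi-Ohno and Matsuda \cite{FNM} showed that adding a shape parameter to a univariate location-scale model preserves intrinsic flatness but destroys displacement convexity. They asked for a multivariate extension suggested by Wasserstein geometry. On the line, the loss of convexity is easy to repair: any $k$ shapes lie in a flat, displacement convex location-scale invariant model with $k+1$ parameters. This raises the question of what the repair costs in $\R^d$. In other words, how large is the geodesic convex hull of finitely many distributions?

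Earlier work mostly concerns particular families. Compatible families are flat \cite{BLL,PZ}, convexity of the support is not preserved by interpolation \cite{SW}, and closure under barycenters has been studied recently in \cite{Aldrigo,ZM}. The set of barycenters of a given family is investigated in \cite{WMAM}. The closest result is due to Cavagnari, Savar\'e and Sodini \cite{CSS}. They proved that, for $d\ge2$, a displacement convex functional is convex along \emph{all} couplings if it is continuous, or if its domain has a sufficiently rich core of discrete measures. Such hypotheses supply a large convex set at the outset, whereas we start from three points. For convex sets in generic Riemannian manifolds, see \cite{LP}.

In this paper, we compare the geodesic hull $\HH$ with its obvious upper bound, the hull $\TT$ generated by arbitrary couplings. The set $\TT$ contains every distribution dominated in convex order by one of the generators. We prove the following for all $d\ge2$.
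\begin{itemize}
\item For generic $N$-point distributions, $\HH$ is the image of a polytope determined by a labeling and a partition of the points (Theorem \ref{thm:cloud}).
\item If finitely many densities are not flat and one of them lives on a connected open set, then the geodesic hull of samples from them converges almost surely to $\TT$ (Theorem \ref{thm:dich}). Flatness is exactly the condition under which some generic discretization avoids this limit.
\item For a Baire-generic triple, $\HH=\TT$ (Theorem \ref{thm:generic}). In particular, there are three distributions whose hull contains every centered distribution on the unit ball (Corollary \ref{cor:three}).
\end{itemize}

Section 2 defines the two hulls and recalls flat families. Section 3 determines the hull of empirical distributions. Section 4 proves the dichotomy and its consequences, and Section 5 discusses what remains open. A lemma on Euclidean convex sets is proved in the Appendix.

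\section{Preliminaries}

\subsection{Two convex hulls}

Let $\PP=\PP(\R^d)$ be the space of distributions with finite second moment, equipped with the $L^2$-Wasserstein distance $W_2$. A coupling $(X,Y)$ of $\mu$ and $\nu$ is optimal if it attains
\[
M(\mu,\nu)=\max\{\E[X\cdot Y]\mid X\sim\mu,\ Y\sim\nu\}.
\]
The laws of $(1-t)X+tY$, $t\in[0,1]$, then form a displacement interpolation.

We use the following standard facts \cite{McCann,Villani}. A coupling is optimal if and only if its support is cyclically monotone. Couplings of $W_2$-convergent sequences have convergent subsequences, and limits of optimal couplings are optimal. If $\mu$ has a density, the optimal coupling is unique and is given by the gradient of a convex function, the Brenier map. In that case the interpolants with $t<1$ have densities.

\begin{defi}
A set $C\subset\PP$ is \emph{displacement convex} if any two of its members are joined by at least one displacement interpolation contained in $C$. Let $\boldsymbol\mu=(\mu_1,\dots,\mu_k)\in\PP^k$.

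The \emph{geodesic hull} $\HH(\boldsymbol\mu)$ is the intersection of all closed displacement convex sets containing $\mu_1,\dots,\mu_k$.

The \emph{total hull} $\TT(\boldsymbol\mu)$ is the closure of the set of laws of finite convex combinations $\sum_a t_aY_a$, where each $Y_a$ has one of the laws $\mu_1,\dots,\mu_k$ and the joint law is arbitrary.
\end{defi}

We write $d_H$ for the Hausdorff distance induced by $W_2$.

\begin{lem}\label{lem:total}
The total hull has the following properties.
\begin{enumerate}
\item[(i)] It is compact, and it contains the law of $(1-t)X+tY$ for every coupling of two of its members and every $t\in[0,1]$. Hence $\HH(\boldsymbol\mu)\subset\TT(\boldsymbol\mu)$.
\item[(ii)] $d_H(\TT(\boldsymbol\mu),\TT(\boldsymbol\mu'))\le\max_jW_2(\mu_j,\mu_j')$.
\item[(iii)] $\nu\in\TT(\boldsymbol\mu)$ if and only if $M(\nu,\rho)\le\max_jM(\mu_j,\rho)$ for all $\rho\in\PP$.
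\item[(iv)] It contains the law of $X$ whenever $X=\E[Y\mid X]$ with $Y\sim\mu_j$. If $\mu_j$ is centered and not concentrated on a hyperplane, it contains all centered distributions on some ball about the origin.
\end{enumerate}
\end{lem}

\begin{proof}
The variables $|\sum_a t_aY_a|^2\le\sum_a t_a|Y_a|^2$ are uniformly integrable, which gives compactness. The rest of (i), and (ii), follow by gluing couplings.

The inequality in (iii) holds for finite combinations and passes to the limit. Conversely, let $\nu\notin\TT(\boldsymbol\mu)$ and realize $X\sim\nu$ in $L^2((0,1);\R^d)$. Some $Z$ strictly separates $X$ from the closed convex hull of all variables with laws $\mu_1,\dots,\mu_k$. This hull is bounded, so we may assume that $Z$ takes finitely many values. Every coupling of $Z$ with $\mu_j$ can then be realized on $(0,1)$. Thus the inequality fails when $\rho$ is the law of $Z$.

For (iv), average copies of $Y$ that are conditionally independent given $X$. For the last claim, choose a bounded function $h:\R^d\to\R^d$ with $\E[h(Y)]=0$ and $\E[Yh(Y)^\top]=I$, for instance a normalized truncation of the identity. For small $|x|$, the measure $(1+x\cdot h)\mu_j$ is a probability measure with mean $x$. Its mixture over any centered law of $x$ is $\mu_j$.
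\end{proof}

\subsection{Flat families}

\begin{defi}
The tuple $\boldsymbol\mu$ is \emph{flat} if there are jointly distributed $X_j\sim\mu_j$ such that every pair $(X_i,X_j)$ is optimal.
\end{defi}

For densities, this is the compatibility condition of \cite{BLL,PZ}. Flat tuples form a closed subset of $\PP^k$.

The inequalities defining cyclical monotonicity are bilinear in the two variables. Therefore any two convex combinations of the $X_j$ form an optimal pair. The set $\Delta(\boldsymbol\mu)$ of their laws is then displacement convex and isometric to a Euclidean polytope of dimension at most $k-1$. If all $\mu_j$ have densities, interpolations are unique and $\HH(\boldsymbol\mu)=\Delta(\boldsymbol\mu)$.

\begin{ex}(Location-scale-shape models)
When $d=1$, every tuple is flat under the quantile coupling. The members of the model in \cite{FNM} are the laws of $m+s(e^{\xi Z}-1)/\xi$ for a fixed variable $Z$. The hull of $k$ members consists of the laws of
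\[
\sum_j t_j\Bigl(m_j+s_j\frac{e^{\xi_jZ}-1}{\xi_j}\Bigr),\qquad t_j\ge0,\quad\sum_jt_j=1 .
\]
\end{ex}

\begin{ex}\label{ex:scatter}(Location-scatter models)
Let $X$ have a density on $\R^d$, and let $A_2,A_3$ be positive definite matrices that do not commute. Then the laws of $X,A_2X,A_3X$ are not flat. Indeed, $A_2$ and $A_3$ are the Brenier maps from the law of $X$. Flatness would make $A_3A_2^{-1}$ a Brenier map, and hence symmetric.
\end{ex}

\section{Hulls of empirical distributions}

From now on, $d\ge2$ and $k\ge2$. A \emph{cloud} is a point $x=(x_1,\dots,x_N)$ of the Euclidean space $E=(\R^d)^N$. Its empirical distribution is $\hat x=N^{-1}\sum_l\delta_{x_l}$. The symmetric group $S_N$ acts orthogonally on $E$ by relabeling.

A permutation $\sigma$ is \emph{optimal} for $(x,y)$ if it maximizes $\ip{x}{\sigma y}$. The segment $[x,\sigma y]$ then represents a displacement interpolation. If $\sigma$ is the only optimal permutation, Birkhoff's theorem shows that this is the only displacement interpolation from $\hat x$ to $\hat y$.

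We call clouds $x^1,\dots,x^k$ \emph{generic} if their $kdN$ coordinates are algebraically independent over $\mathbb Q$. Independent samples from densities are almost surely generic.

\begin{thm}\label{thm:cloud}
Let $x^1,\dots,x^k$ be generic clouds. After relabeling each of them, there is a partition of $\{1,\dots,N\}$ into blocks with the following properties. Let $G$ be the group of all permutations that preserve every block, and let
\[
P=\conv\{gx^j\mid g\in G,\ 1\le j\le k\}\subset E .
\]
\begin{enumerate}
\item[(i)] Every pair of points of $P$ has an optimal permutation in $G$.
\item[(ii)] $\HH(\hat x^1,\dots,\hat x^k)=\{\hat x\mid x\in P\}$, and this set is displacement convex.
\end{enumerate}
\end{thm}

\begin{rem}
If all blocks are singletons, the hull is flat. If there is only one block, the hull contains the averages of the $x^j$ under all matchings, optimal or not.
\end{rem}

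We first construct the group. Selecting a piece of maximal dimension is a device from the structure theory of convex sets in Riemannian manifolds \cite{CG}. Write $\HH=\HH(\hat x^1,\dots,\hat x^k)$.

\begin{lem}\label{lem:group}
There are an affine subspace $V\subset E$ and a nonempty connected open subset $U$ of $V$ such that $K=\overline U$ and $G=\{\sigma\in S_N\mid\sigma U=U\}$ satisfy the following.
\begin{enumerate}
\item[(a)] $U$ is the interior of $K$ in $V$, and $\hat x\in\HH$ for all $x\in K$. Each $x^j$ has a relabeling in $K$.
\item[(b)] Every pair of points of $K$ has an optimal permutation in $G$.
\item[(c)] $K$ is locally convex at every point whose stabilizer in $G$ is trivial.
\item[(d)] The fixed set in $V$ of each $g\in G\setminus\{1\}$ has codimension at least two.
\end{enumerate}
\end{lem}

\begin{proof}
The set $A=\{x\in E\mid\hat x\in\HH\}$ is closed and $S_N$-invariant. If $\sigma$ is the only optimal permutation for $x,y\in A$, then $[x,\sigma y]\subset A$. By genericity,
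\begin{equation}\label{eq:noties}
\ip{x^i}{\sigma x^j}\ne\ip{x^i}{\tau x^j}\qquad(i\ne j,\ \sigma\ne\tau).
\end{equation}
Relabel $x^2$ so that $[x^1,x^2]\subset A$. Consider the affine subspaces $V$ containing $x^1$ and $x^2$ such that $A\cap V$ has nonempty interior in $V$. The line through $x^1$ and $x^2$ is one of them. Choose one of maximal dimension, and let $U$ be a component of that interior. Then $K\subset A$, and $U$ is the interior of $K$.

We claim that
\begin{equation}\label{eq:absorb}
\text{if $\sigma$ is the only optimal permutation for $x\in U$, $y\in A$, then $\sigma y\in K$.}
\end{equation}
Indeed, $\sigma$ remains the only optimal permutation when $x$ varies in a small ball $O\subset U$. Hence $\conv(O\cup\{\sigma y\})\subset A$, and the maximality of $V$ forces $\sigma y\in V$. The set $\{(1-t)x'+t\sigma y\mid x'\in O,\ 0\le t<1\}$ is connected and open in $V$, so it lies in $U$. This proves \eqref{eq:absorb}.

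(a) Fix $j$. For $\sigma\neq\tau$, the function $x\mapsto\ip{x}{\sigma x^j-\tau x^j}$ is nonzero at $x^1$ or at $x^2$, by \eqref{eq:noties}. So all these functions are nonzero at some $x\in U$, and \eqref{eq:absorb} applies with $y=x^j$.

(b) By \eqref{eq:noties}, none of the polynomials $\ip{x}{\sigma y-\tau y}$, $\sigma\ne\tau$, vanishes identically on $V\times V$. Call a pair \emph{regular} if they are all nonzero there. Regular pairs are dense in $U\times U$. Let $\sigma$ be optimal for a regular pair $(x,y)\in U\times U$. By \eqref{eq:absorb}, $\sigma$ maps a neighborhood of $y$ in $V$ into $K$. Hence $\sigma V=V$, so $\sigma$ permutes the components of the interior of $A\cap V$. Since $\sigma U$ meets $U$, we have $\sigma\in G$. The claim for all pairs in $K$ follows by taking limits.

(c) Let $p\in K$ have trivial stabilizer, so that $\ip pp>\ip p{gp}$ for $g\in G\setminus\{1\}$. Choose an open ball $O$ about $p$ such that $\ip xy>\ip x{gy}$ for all $x,y\in O$ and all such $g$. By (b), the identity is the only optimal permutation for regular pairs in $U\cap O$. Since $A$ is closed, $[x,y]\subset A$ for all $x,y\in U\cap O$. The union of these segments is open in $V$, and each segment meets $U$, so the union lies in $U$. Taking limits shows that $K\cap O$ is convex.

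(d) The finite group $G$ has a fixed point in $V$. So the image of $V$ under $x\mapsto gx-x$ is a linear subspace. It contains $gx^1-x^1$ and $gx^2-x^2$. For some $l\ne m$, these two clouds have the vectors $x^1_m-x^1_l$ and $x^2_m-x^2_l$ as their $l$th points. These vectors are linearly independent, because the clouds are generic and $d\ge2$. The image therefore has dimension at least two.
\end{proof}

The next lemma passes from local to global convexity across the fixed sets. The fact that collisions of particles have codimension at least two is also central in \cite{CSS}.

\begin{lem}\label{lem:convex}
Let a finite group $G$ act by isometries on a Euclidean affine space $V$. Let $U$ be a connected open $G$-invariant set that is the interior of its closure $K$. If (c) and (d) hold, then $K$ is convex.
\end{lem}

The proof is given in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:cloud}]
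Take $V,U,K,G$ from Lemma \ref{lem:group}, and relabel the clouds so that they lie in $K$. By Lemma \ref{lem:convex}, $P\subset K$. Then (b) gives (i). It follows that $\{\hat x\mid x\in P\}$ is closed and displacement convex, so it contains $\HH$. Together with (a), this gives (ii).

Define the blocks to be the orbits of $G$ in $\{1,\dots,N\}$. Let $G'$ be the group of all permutations that preserve every block. It remains to prove that $G=G'$.

For $x\in E$, let $\bar x=|G|^{-1}\sum_{g\in G}gx$. This cloud is obtained by replacing each point by the mean of its block, and it is fixed by $G'$. Let $W$ be the direction space of $V$. Since $U$ is convex, it contains a point $p=\bar u$ with $u\in U$. Apply (b) to $p+\varepsilon v$ and $p+\varepsilon w$, where $v,w\in W$ and $\varepsilon>0$ is small. Since $G'$ fixes $p$, we obtain
\begin{equation}\label{eq:max}
\max_{\sigma\in G'}\ip v{\sigma w}=\max_{g\in G}\ip v{gw}\qquad(v,w\in W).
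\end{equation}

Put $w=x^1-\bar x^1\in W$. Let $L\subset W$ and $L'\supset L$ be the linear spans of $Gw$ and $G'w$. Let $v\in W$ be the component of $x^2-\bar x^2$ orthogonal to $L$. Applying \eqref{eq:max} to $\pm v$ gives $v\perp L'$. Also $\bar x^2\perp L'$, because the elements of $L'$ have zero block means. Therefore
\[
x^2\perp L'\cap L^\perp .
\]
The space $L'\cap L^\perp$ has a basis with entries in the field generated by the coordinates of $x^1$. The coordinates of $x^2$ are linearly independent over this field. Hence $L'\cap L^\perp=\{0\}$, that is, $L'=L\subset W$.

For $\sigma\in G'$ we may now take $v=\sigma w$ in \eqref{eq:max}. The left-hand side equals $|w|^2$, so $gw=\sigma w$ for some $g\in G$. The points of $w$ are distinct within each block, and thus $\sigma=g$.
\end{proof}

\section{A flatness dichotomy}

\begin{thm}\label{thm:dich}
Let $\mu_1,\dots,\mu_k\in\PP$ have densities. Assume that the density of $\mu_1$ is positive on a connected open set $\Omega$ and vanishes outside it.
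\begin{enumerate}
\item[(i)] If $\boldsymbol\mu$ is flat, there is a sequence of generic clouds with $\hat x^j\to\mu_j$ for all $j$ whose geodesic hulls converge in $d_H$ to the polytope $\Delta(\boldsymbol\mu)$.
\item[(ii)] If $\boldsymbol\mu$ is not flat, then every sequence of generic clouds with $\hat x^j\to\mu_j$ for all $j$ satisfies
\[
d_H\bigl(\HH(\hat x^1,\dots,\hat x^k),\ \TT(\boldsymbol\mu)\bigr)\to0 .
\]
In particular, this holds almost surely for independent samples of size $N\to\infty$.
\end{enumerate}
\end{thm}

\begin{ex}
Take $X$ to be standard Gaussian in Example \ref{ex:scatter}. The hull of the three laws consists of Gaussian distributions. The hull of three samples from them nevertheless converges to a set that contains every centered distribution on a ball. Part (ii) applies equally when $X$ has independent generalized extreme value or generalized Pareto coordinates with shape parameter less than $1/2$.
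\end{ex}

The idea for (ii) is that non-flatness produces one block of macroscopic diameter. That block then absorbs its neighbors, by the following lemma.

\begin{lem}\label{lem:ball}
In the setting of Theorem \ref{thm:cloud}, let $B$ be a block, and let $c$ be the mean of the points $x^1_l$, $l\in B$. Suppose that $p,q\in\conv\{x^1_l\mid l\in B\}$ and $(p-c)\cdot(q-c)>0$. Then the open ball with diameter $[p,q]$,
\[
\{z\in\R^d\mid(p-z)\cdot(q-z)<0\},
\]
contains no point $x^1_m$ with $m\notin B$.
\end{lem}

\begin{proof}
The hypothesis implies $n=|B|\ge2$. Fix $i\in B$. Put $a_i=1$, and $a_l=-1/(n-1)$ for $l\in B\setminus\{i\}$. Let $y(p)$ be the cloud with points $c+a_l(p-c)$ for $l\in B$ and $x^1_l$ for $l\notin B$.

Suppose first that $p$ is a point of the block. Then $y(p)$ is obtained from $x^1$ by moving $p$ to position $i$ and averaging over the permutations of $B\setminus\{i\}$. So $y(p)\in P$. Since $y(p)$ is affine in $p$, we have $y(p),y(q)\in P$ in general.

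The clouds $y(p)$ and $y(q)$ agree outside $B$. For $g\in G$, the contribution of $B$ to $\ip{y(p)}{gy(q)}$ is
\[
n|c|^2+(p-c)\cdot(q-c)\sum_{l\in B}a_la_{g^{-1}(l)} .
\]
By the Cauchy--Schwarz inequality, the identity maximizes $\ip{y(p)}{gy(q)}$ over $G$. By Theorem \ref{thm:cloud}(i), it is optimal in $S_N$. Comparison with the transposition of $i$ and $m$ gives $(p-x^1_m)\cdot(q-x^1_m)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
(i) Draw $N$ independent copies of a pairwise optimal vector $(X_1,\dots,X_k)$, and let $y^j$ be the cloud of $j$th components. By cyclical monotonicity, the identity is almost surely optimal for each $(y^i,y^j)$. The points of $y^1$ are distinct. Hence the clouds $x^j=y^j+y^1/N$ satisfy
\[
\ip{x^i}{x^j-\sigma x^j}\ge N^{-2}\ip{y^1}{y^1-\sigma y^1}>0\qquad(\sigma\ne1)
\]
for all $i,j$. The strict inequalities survive an arbitrarily small generic perturbation, and they extend to convex combinations. So the hull is the image of $\conv\{x^1,\dots,x^k\}$, which converges to $\Delta(\boldsymbol\mu)$.

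(ii) Since $\mu_1$ has a density, the size $N$ tends to infinity. We index the sequence by $N$ and apply Theorem \ref{thm:cloud} to each term. It suffices to prove convergence along a subsequence of any given subsequence, so we pass to subsequences freely. Convergence in $W_2$ implies that the squared norms of the points are uniformly integrable with respect to the empirical distributions.

\emph{Step 1: the blocks do not all shrink.} We claim that
\begin{equation}\label{eq:spread}
\liminf_{N\to\infty} N^{-1}|x^1-\bar x^1|^2>0 .
\end{equation}
Suppose that this quantity tends to zero along a subsequence. Fix $i,j$, and let $g\in G$ be optimal for $(x^i,x^j)$. The cloud $\bar x^1\in P$ is fixed by $G$. By Theorem \ref{thm:cloud}(i), the identity is therefore optimal for $(\bar x^1,y)$ for every $y\in P$. Thus the joint empirical distribution of $(\bar x^1,x^i,gx^j)$ is pairwise optimal.

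A subsequential limit is a pairwise optimal coupling of $\mu_1,\mu_i,\mu_j$. It must be the law of $(X,T_i(X),T_j(X))$, where $X\sim\mu_1$ and $T_i$ is the Brenier map from $\mu_1$ to $\mu_i$. Since $i$ and $j$ were arbitrary, $(T_1(X),\dots,T_k(X))$ is pairwise optimal. This contradicts non-flatness.

\emph{Step 2: one block occupies a fixed ball.} By \eqref{eq:spread} and uniform integrability, there is $\delta>0$ such that, for large $N$, at least $\delta N$ points of $x^1$ lie at distance at least $\delta$ from the mean of their block. Choose a compact set $\Omega'\subset\Omega$ whose interior has $\mu_1$-measure greater than $1-\delta$. For large $N$, one of these points lies in $\Omega'$. Call it $p_N$, its block $B_N$, and the block mean $c_N$.

Fix $r>0$ smaller than both $\delta$ and the distance from $\Omega'$ to $\R^d\setminus\Omega$. Let $q_N$ be the point of $[p_N,c_N]$ at distance $r$ from $p_N$. We may assume that $p_N$ and $q_N$ converge. By Lemma \ref{lem:ball}, there is then a fixed open ball in $\Omega$ in which, for large $N$, all points of $x^1$ have their labels in $B_N$. This ball has positive $\mu_1$-measure, so $|B_N|/N$ is bounded away from zero. Hence $c_N$ is bounded, and we may assume that $c_N\to c$.

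\emph{Step 3: this block occupies almost all of $\Omega$.} Let $\Omega_0$ be the set of points of $\Omega$ that have a neighborhood in which, for large $N$, all points of $x^1$ have their labels in $B_N$. It is open and nonempty, and so is $D=\conv\Omega_0$.

Every ball in $\Omega$ contains points of $x^1$ for large $N$. Every point of $D$ is interior to a polytope with vertices in $\Omega_0$. Therefore every point of $D$ lies in $\conv\{x^1_l\mid l\in B_N\}$ for large $N$. Lemma \ref{lem:ball} now shows that a point $z\in\Omega$ belongs to $\Omega_0$ if there are $p,q\in D$ with
\begin{equation}\label{eq:crit}
(p-c)\cdot(q-c)>0,\qquad(p-z)\cdot(q-z)<0 .
\end{equation}
When $z\ne c$, the first inequality holds for all $p,q$ close to $z$.

Suppose that $\Omega\not\subset D$. Since $\Omega$ is connected, it meets $\partial D$. The boundary of an open convex set is differentiable almost everywhere, and $d\ge2$. So there is $z\in\Omega\cap\partial D$, $z\ne c$, at which $D$ has a unique supporting hyperplane. The directions entering $D$ from $z$ form an open half-space. As $d\ge2$, this half-space contains two vectors with negative inner product. Thus \eqref{eq:crit} holds for suitable $p,q$ near $z$, and $z\in\Omega_0\subset D$. This is a contradiction.

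Hence $\Omega\subset D$, and \eqref{eq:crit} gives $\Omega\setminus\{c\}\subset\Omega_0$. In particular, $\mu_1(\Omega_0)=1$. Exhausting $\Omega_0$ by compact sets, we obtain
\begin{equation}\label{eq:giant}
|B_N|/N\to1 .
\end{equation}

\emph{Step 4: convergence of the hulls.} By Lemma \ref{lem:total}(i) and (ii), the empirical hull lies within distance $o(1)$ of $\TT(\boldsymbol\mu)$.

Conversely, consider a finite convex combination $\sum_at_aY_a$ with $Y_a\sim\mu_{j(a)}$. Choose clouds $y^a$ whose joint empirical distribution converges in $W_2$ to the law of $(Y_a)_a$. Let $\sigma_a$ be optimal for $(y^a,x^{j(a)})$. Then $N^{-1}|y^a-\sigma_ax^{j(a)}|^2\to0$.

There is a permutation $g_a$ supported in $B_N$ that differs from $\sigma_a$ on at most $2(N-|B_N|)$ labels. By \eqref{eq:giant} and uniform integrability,
\[
N^{-1}|\sigma_ax^{j(a)}-g_ax^{j(a)}|^2\to0 .
\]
The cloud $\sum_at_ag_ax^{j(a)}$ belongs to $P$, and its empirical distribution converges to the law of $\sum_at_aY_a$. These laws are dense in the compact set $\TT(\boldsymbol\mu)$, so the approximation is uniform.
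\end{proof}

We now pass from limits of hulls to an exact identity. Recall that a subset of the complete metric space $\PP^k$ is residual if it contains a countable intersection of dense open sets.

\begin{thm}\label{thm:generic}
Let $d\ge2$ and $k\ge3$. The set of tuples $\boldsymbol\mu\in\PP^k$ with
\[
\HH(\boldsymbol\mu)=\TT(\boldsymbol\mu)=\bigl\{\nu\in\PP\bigm|M(\nu,\rho)\le\max_jM(\mu_j,\rho)\ \text{for all }\rho\in\PP\bigr\}
\]
is residual. Moreover, for each $\varepsilon>0$, the inequality $d_H(\HH(\boldsymbol\mu),\TT(\boldsymbol\mu))<\varepsilon$ holds for all tuples of densities in a dense open subset of $\PP^k$.
\end{thm}

\begin{rem}
The identity fails for tuples of densities with finite entropy. The functional $\int p\log p$ is displacement convex \cite{McCann} and lower semicontinuous, so it is bounded above on $\HH$, whereas $\TT$ contains point masses. The second statement does cover such tuples, for example a dense set of triples of Gaussian mixtures.
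\end{rem}

\begin{proof}
Define
\[
e(\boldsymbol\mu)=\sup_C\ \max_{\nu\in\TT(\boldsymbol\mu)}W_2(\nu,C),
\]
where $C$ ranges over the closed displacement convex sets containing all $\mu_j$. Then $e\le d_H(\HH,\TT)$, and $e=0$ implies $\HH=\TT$.

For a tuple of densities we have $e=d_H(\HH,\TT)$. Indeed, iterated interpolations are then unique. The closure of the set they generate is displacement convex and lies in every $C$, so it equals $\HH$ and is itself an admissible $C$. It therefore suffices to show that each set $\{e<\varepsilon\}$ is open and dense.

\emph{Openness.} Let $\boldsymbol\mu^n\to\boldsymbol\mu$ with $e(\boldsymbol\mu^n)\ge\varepsilon$. Choose admissible sets $C_n$ and $\nu_n\in\TT(\boldsymbol\mu^n)$ with $W_2(\nu_n,C_n)\ge\varepsilon-1/n$. By Lemma \ref{lem:total}(i), we may replace $C_n$ by $C_n\cap\TT(\boldsymbol\mu^n)$. By Lemma \ref{lem:total}(ii), all these sets lie in one compact set. Along a subsequence, $C_n\to C$ in $d_H$ and $\nu_n\to\nu\in\TT(\boldsymbol\mu)$. The set $C$ contains all $\mu_j$, and it is displacement convex because limits of optimal couplings are optimal. Hence $e(\boldsymbol\mu)\ge W_2(\nu,C)\ge\varepsilon$.

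\emph{Density.} We first show that non-flat tuples are dense. Start from compactly supported $\mu_j$. Choose $a_1,a_2,a_3\in\R^d$ with $a_i\cdot a_j<0$ for $i\ne j$. For $j=1,2,3$, put
\[
\mu_j'=(1-\eta)\mu_j+\frac\eta2\bigl(\delta_{z+a_j}+\delta_{z-a_j}\bigr),
\]
where $|z|$ is large and then $\eta>0$ is small.

An optimal coupling of $\mu'_i$ and $\mu_j'$ moves no mass between the original part and the part near $z$. Otherwise it would move mass in both directions, which violates monotonicity. Near $z$, write the coupled variables as $z+s_ia_i$ and $z+s_ja_j$ with signs $s_i,s_j$. Optimality forces $s_is_j=-1$. This cannot hold for all three pairs, so the modified tuple is not flat.

Non-flatness is an open condition, so it survives convolution with a narrow Gaussian. Theorem \ref{thm:dich}(ii) applies to the smoothed tuple with $\Omega=\R^d$. It gives arbitrarily close tuples with $e<\varepsilon$.
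\end{proof}

The location-scale model generated by $X$ consists of the laws of $m+sX$ with $m\in\R^d$ and $s>0$.

\begin{cor}\label{cor:three}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] There are three distributions whose geodesic hull contains every centered distribution on the unit ball of $\R^d$.
\item[(ii)] For a residual set of triples, the only closed displacement convex set containing their three location-scale models is $\PP(\R^d)$.
\end{enumerate}
\end{cor}

\begin{rem}
Both the number three and the bound $d\ge2$ are sharp. Every pair is flat, and so is every tuple on the line. The location-scale models of a flat tuple lie in the finite-dimensional displacement convex model formed by the laws of $m+\sum_js_jX_j$, $s_j\ge0$.
\end{rem}

\begin{proof}
Take a triple with $\HH=\TT$ such that $\mu_1$ is not concentrated on a hyperplane. Such triples form a residual set. The identity $\HH=\TT$ is preserved when one map $x\mapsto m+sx$ is applied to all three laws.

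The identity is also preserved when each law is centered. Indeed, let $C$ be a closed displacement convex set containing the centered laws. Translations do not affect optimality, so the laws whose centerings lie in $C$ form a closed displacement convex set. This set contains $\HH(\boldsymbol\mu)=\TT(\boldsymbol\mu)$. Centering maps $\TT(\boldsymbol\mu)$ onto the total hull of the centered triple, which therefore lies in $C$.

By Lemma \ref{lem:total}(iv), the hull of the centered triple contains all centered laws on some ball. Rescaling gives (i). A closed displacement convex set that contains the three location-scale models contains all translates and dilates of this hull. It thus contains all compactly supported laws, which are dense in $\PP$. This gives (ii).
\end{proof}

\section{Discussion}

We determined the geodesic hull of generic finite families in the Wasserstein space over $\R^d$, $d\ge2$. For the multivariate problem raised in \cite{FNM}, the conclusion is that the univariate repair of extrinsic curvature has no general analogue. Two shapes always fit into a flat model with at most $d+2$ parameters, but three generic shapes fit into no proper closed displacement convex model that is invariant under location and scale.

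The results also have a statistical consequence. For non-flat densities of finite entropy satisfying the assumption of Theorem \ref{thm:dich}, the hull of the samples is an inconsistent estimator of the hull of the populations. By stability of optimal couplings, any fixed finite sequence of interpolations is estimated consistently. The limits of large sample size and of many interpolations therefore do not commute. Our proofs do not estimate how many interpolations are needed before this becomes visible.

Two further questions remain open. First, Theorem \ref{thm:dich} does not say what happens to \emph{independent} samples from a flat family, such as three samples from one density. Second, we have not determined the exact hull of three non-flat densities of finite entropy, which is constrained by the displacement convex internal energies of \cite{McCann}.

\appendix
\section{Proof of Lemma \ref{lem:convex}}

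We use the Tietze--Nakajima theorem: a closed, connected, locally convex subset of a Euclidean space is convex \cite{Valentine}. The case $\dim V\le1$ is trivial, so assume $\dim V\ge2$.

Let $\Sigma$ be the union of the fixed sets of the elements $g\ne1$. By (c) and the Tietze--Nakajima theorem,
\begin{equation}\label{eq:tietze}
\text{each component of $K\cap Q$ is convex if $Q$ is compact, convex and disjoint from $\Sigma$.}
\end{equation}
It follows that
\begin{equation}\label{eq:segment}
x\in U\ \text{ and }\ [x,y]\subset K\setminus\Sigma\quad\Longrightarrow\quad[x,y)\subset U .
\end{equation}
To see this, take for $Q$ a thin closed neighborhood of $[x,y]$. One component of $K\cap Q$ contains both $y$ and a ball about $x$, and hence their convex hull.

Let $\Sigma'$ be the union of the fixed sets of codimension at least three and the intersections of distinct fixed sets of codimension two. It is a finite union of affine subspaces of codimension at least three. Say that a nondegenerate triangle $(x,y,z)$ is in \emph{general position} if the following hold:
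\begin{itemize}
\item $x\notin\Sigma$, and the plane of the triangle misses $\Sigma'$;
\item this plane meets each fixed set of codimension two transversally;
\item no line through $x$ in this plane contains two points of $\Sigma$.
\end{itemize}
Almost every triple is in general position. For the last condition, note that two distinct subspaces of codimension two span distinct hyperplanes together with almost every $x$. Almost every plane through $x$ meets the intersection of these hyperplanes only at $x$.

\medskip
\noindent\emph{Claim.} If $(x,y,z)$ is in general position and $[x,y]\cup[y,z]\subset U$, then $[x,z]\subset U$.

\medskip
Suppose not. Put $y_s=(1-s)y+sz$, and let $s_0>0$ be the first $s$ with $[x,y_s]\not\subset U$. The segment $[x,y_{s_0}]$ lies in $K$, has its endpoints in $U$, and meets $\Sigma$ at most once. Apply \eqref{eq:segment} from both ends. We find that exactly one point $p$ of this segment lies outside $U$, and that $p\in\Sigma$. By general position, $p$ lies on exactly one fixed set $L$, which has codimension two.

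Let $u$ be the unit direction of the segment. By transversality, $L$ and $u$ span a hyperplane $\Pi$, and the earlier segments $(x,y_s]$, $s<s_0$, lie strictly on one side of it. Let $h$ be the signed distance from $\Pi$, positive on that side.

Choose a closed ball $O$ about $p$ that misses $\Sigma\setminus L$. Choose $\varepsilon,\delta>0$ such that $p\pm\varepsilon u$ lie in the open segment $(x,y_{s_0})$ and the balls $O_\pm$ of radius $\delta$ about them lie in $U\cap O$.

For small $\eta>0$, the convex set $Q=O\cap\{h\ge\eta\}$ misses $\Sigma$. The triangle $(x,y,y_{s_0})$ lies in $K$. It contains a segment parallel to $u$, at height $h=2\eta$, that joins $O_-\cap Q$ to $O_+\cap Q$. By \eqref{eq:tietze}, $K$ contains the convex hull of these two sets. Letting $\eta\to0$, we see that $K$ contains the half-ball
\[
\{v\in V\mid|v-p|<\delta,\ h(v)\ge0\}.
\]
An element of $G$ with fixed set $L$ is a nontrivial rotation of finite order about $L$. The images of the half-ball under its powers cover the whole ball. Since $K$ is $G$-invariant, $p$ is interior to $K$. Thus $p\in U$, a contradiction. This proves the claim.

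\medskip
Any two points of $U$ are joined by a polygonal path in $U$ with vertices $y_0,\dots,y_m$. After an arbitrarily small perturbation of the vertices, all triangles $(y_0,y_i,y_{i+1})$, $1\le i<m$, are in general position. The claim then gives $[y_0,y_m]\subset U$ by induction. Taking limits shows that $K$ is convex. \qed

\end{document}
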